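# On the Growth Rate of Cumulative Stochastic Gradients in AdaGrad

Claude

*Autonomous unpublished manuscript*

## Abstract

Several guarantees for adaptive gradient methods assume that cumulative stochastic gradients grow like $T^s$, with $s\in[0,1/2]$ a free parameter. These gradients are produced by the algorithm itself, so not every exponent need occur. We determine the exponents that diagonal, block and full-matrix AdaGrad produce at a nondegenerate local minimum, with no condition on the noise covariance. The only possible values are $1/2,1/4,1/8,\dots$ and $0$, and all of them occur. A direction with exponent $s>0$ has average squared derivative of exact order $T^{s-1}$. In sparse regression with symmetric feature signs, the exponent halves with each step away from the noisy features. On a generic sum of two functions, the full-matrix preconditioner has eigenvalues of orders $T^{1/2},T^{1/4},\dots,T^{2^{-d}}$. We also find the limit law of the output, which can be a product of independent Gaussians.

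## 1 Introduction

AdaGrad (Duchi et al., 2011; McMahan & Streeter, 2010) gives each coordinate its own step size:
$$x_{t+1,i}=x_{t,i}-\frac{\alpha\, g_{t,i}}{\sqrt{\epsilon+\|g_{1:t,i}\|_2^2}},\qquad g_{1:t,i}=(g_{1,i},\dots,g_{t,i}),$$
where $g_t$ is the stochastic gradient at $x_t$. Its advantage over stochastic gradient descent is often attributed to slow growth of the cumulative gradient $\|g_{1:T,i}\|_2$. Zhou et al. (2024) state their nonconvex guarantees for AMSGrad, RMSProp and AdaGrad under the condition
$$\|g_{1:T,i}\|_2\le G_\infty T^s,\qquad 0\le s\le 1/2, \tag{1}$$
with rates that improve as $s$ decreases. They associate $s<1/2$ with sparse gradients and estimate $s$ experimentally.

Condition (1) concerns the trajectory. The exponents set the step sizes, the step sizes set the fluctuations of the iterates, and the fluctuations feed back into the gradients. This leads to our question:

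*Which growth exponents does AdaGrad actually produce, and what determines them?*

Two extreme cases are understood. Noise in every direction at the minimizer gives $s=1/2$, and interpolation gives $s=0$. Between them lie problems whose noise vanishes in only some directions. These include problems with partly noiseless labels, and all non-interpolating finite sums with at most $d$ components.

A heuristic suggests the answer. A coordinate with cumulative gradient $b$ has step size about $\alpha/b$, and its squared errors should sum to order $b$. A second coordinate whose noise is proportional to this error then has cumulative gradient of order $\sqrt b$. Starting from $b=\sqrt T$ gives $T^{1/2},T^{1/4},T^{1/8},\dots$. We prove that Hessian coupling, cancellation in the noise and nonlinearity never produce any other power.

### 1.1 Our Contributions

- We prove that each cumulative gradient is almost surely either $cT^{2^{-k}}(1+o(1))$ or at most polylogarithmic. A finite linear-algebra recursion gives $k$ and $c$. The same exponent gives the convergence rate of the corresponding partial derivative.
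- For diagonal AdaGrad, we bound the exponent by a graph distance, with equality under a linear independence condition. For full-matrix AdaGrad, we identify the exponents through a sequence of Krylov subspaces.
- We derive the limit law of the randomly selected output. It is a polynomial in Gaussian variables and need not be Gaussian.

**Table 1.** Growth regimes covered by analyses of AdaGrad and its variants.

| Work | Noise at the minimizer | Growth exponent |
|---|---|---|
| Zhou et al. (2024) | any covariance | assumed |
| Vaswani et al. (2020), interpolation case | zero | $0$ |
| Godichon-Baggioni & Tarrago (2023) | positive in every coordinate | $1/2$ |
| Godichon-Baggioni et al. (2024) | positive definite covariance | $1/2$ |
| **This paper** | any covariance | derived: $1/2,1/4,\dots,2^{-d},0$ |

**Notations:** We write $|\cdot|$ for the Euclidean or operator norm and $e_i$ for basis vectors. For an index set $S$, the matrix $M_S$ consists of the rows of $M$ in $S$, and $M_{SS'}$ is a submatrix. For a sequence, $\Delta a_t=a_{t+1}-a_t$ and $\|a\|_T^2=\sum_{t\le T}|a_t|^2$. The expectation $\mathbb E_t$ conditions on the first $t-1$ samples. We write $a_t=\tilde O(b_t)$ if $|a_t|\le Cb_t\log^p(t+2)$ for a fixed $p$ and an almost surely finite $C$. Constants may depend on everything except time.

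## 2 Related Work

**Cumulative gradient bounds:** The regret bounds of Duchi et al. (2011) involve the trace of the preconditioner, whose growth we determine. Condition (1) is also used by Chen et al. (2020) and Liu et al. (2020). Worst-case nonconvex analyses include Ward et al. (2019), Défossez et al. (2022) and Gratton & Toint (2026). Jiang et al. (2024) and Liu et al. (2024) use coordinatewise noise bounds. These hold uniformly in $x$, so they do not capture noise that vanishes at the minimizer.

**Asymptotics of adaptive methods:** The closest results treat the two extreme regimes in Table 1. In particular, Godichon-Baggioni et al. (2024) prove convergence of the normalized preconditioner and asymptotic normality of averaged iterates for a recursive variant of full-matrix AdaGrad. Leluc & Portier (2023) prove a central limit theorem when the normalized preconditioner has a positive definite limit. When several exponents coexist, no scalar normalization has such a limit.

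**Multiple time scales:** Konda & Tsitsiklis (2004) and Mokkadem & Pelletier (2006) analyze stochastic approximation with two prescribed step-size sequences. We borrow their elimination of fast variables by Schur complements, and we use a corrector as in the perturbed test function method (Kushner & Yin, 2003). Here the number of time scales, their directions and their exponents are all unknown in advance.

## 3 Algorithms

We minimize $f(x)=\mathbb E f(x;\xi)$ over $\mathbb R^d$ using independent samples $\xi_t$. Fix a partition of the coordinates into blocks, and let $\operatorname{blk}(M)$ be the block-diagonal part of $M$.

> **Algorithm 1 (AdaGrad).** Input: $x_1$, $\alpha>0$, $\epsilon>0$. Set $B_0=\sqrt\epsilon I$. For $t=1,\dots,T$:
> $$g_t=\nabla f(x_t;\xi_t),\qquad B_t=\big(B_{t-1}^2+\operatorname{blk}(g_tg_t^\top)\big)^{1/2},\qquad x_{t+1}=x_t-\alpha B_t^{-1}g_t.$$
> Output $x_\tau$, where $\tau$ is independent and uniform on $\{2,\dots,T\}$.

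Blocks of size one give *diagonal* AdaGrad, which is Algorithm 3 of Zhou et al. (2024) with a constant step size. A single block gives *full-matrix* AdaGrad. We keep $\alpha$ and $\epsilon$ fixed as $T\to\infty$.

## 4 Almost Sure Growth and Convergence Results

**Assumption 4.1 (Bounded gradient and smoothness).** The stochastic gradients are unbiased and satisfy $\|\nabla f(x;\xi)\|_\infty\le G_\infty$. The function $f$ is $L$-smooth and bounded below.

**Assumption 4.2 (Nondegenerate local minimum).** We have $\nabla f(x^*)=0$ and $H=\nabla^2f(x^*)\succ0$. In a neighborhood of $x^*$, the Hessians $\nabla^2f(\cdot;\xi)$ are bounded and Lipschitz, uniformly in $\xi$.

Define
$$n(\xi)=\nabla f(x^*;\xi),\qquad A(\xi)=\nabla^2f(x^*;\xi),\qquad U(\xi)=A(\xi)H^{-1}.$$
Let $\mathcal E$ be the whole probability space if $f$ is convex, and the event $\{x_t\to x^*\}$ otherwise. Both assumptions hold throughout the paper.

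**Theorem 4.3 (Growth exponents).** After a deterministic orthogonal change of coordinates inside each block, there are deterministic exponents
$$s(i)\in\{2^{-1},2^{-2},\dots,2^{-d},0\}$$
and constants $c_i,\kappa_i>0$ such that the following hold almost surely on $\mathcal E$.

1. If $s=s(i)>0$, then
$$\|g_{1:T,i}\|_2=c_iT^{s}+\tilde O(T^{s/2}),\qquad \frac1T\sum_{t=1}^T(\partial_if(x_t))^2=\frac{\kappa_i+o(1)}{T^{1-s}}.$$
2. If $s(i)=0$, these two quantities are $\tilde O(1)$ and $\tilde O(1/T)$.
3. The eigenvalues of $B_T$ can be indexed so that the $i$-th is $(c_i+o(1))T^{s(i)}$ when $s(i)>0$, and $\tilde O(1)$ otherwise.

The exponents depend only on the blocks and the law of $(n,A)$. They do not depend on $\alpha$, $\epsilon$ or $x_1$. Diagonal AdaGrad needs no change of coordinates.

**Remark 4.4.** The construction shows that $\max_i s(i)=0$ if $n=0$ almost surely, and that $\max_i s(i)=1/2$ otherwise. In this setting, a single exponent $0<s<1/2$ in (1) is therefore either eventually violated or not tight. Intermediate growth occurs only for individual directions.

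We next identify the exponents. Call coordinate $i$ *noisy* if $\mathbb P(n_i\ne0)>0$. Draw an edge $j\to i$ if $\mathbb P(U_{ij}\ne0)>0$. Let $\operatorname{dist}(i)\in\{0,1,\dots,\infty\}$ be the directed distance from the noisy coordinates to $i$, and let $L_k=\{i:\operatorname{dist}(i)=k-1\}$.

**Theorem 4.5 (Diagonal AdaGrad).** We have $s(i)\le2^{-1-\operatorname{dist}(i)}$ for every $i$. Equality holds for every $i$ if each of the following families is linearly independent in $L^2$: the variables $(n_i)_{i\in L_1}$ and, for each $k\ge1$, the random rows $(U_{i,L_k})_{i\in L_{k+1}}$.

**Corollary 4.6 (Sparse regression).** Let $f(x;a,\zeta)=\log\cosh(a^\top(x-x^*)-\zeta)$, with bounded features $a$ and bounded label noise $\zeta$. Suppose that $\mathbb P(a_i\ne0)>0$ for each $i$, and that changing the sign of any one $a_i$ preserves the law of $(a,\zeta)$. Then $i$ is noisy exactly when $\mathbb P(a_i\zeta\ne0)>0$, and $j\to i$ exactly when $\mathbb P(a_ia_j\neq0)>0$. Diagonal AdaGrad satisfies Theorem 4.3 with probability one, with
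$$s(i)=2^{-1-\operatorname{dist}(i)}.$$

For example, choose $j$ uniformly from $\{1,\dots,d\}$. If $j=1$, take $a=\pm e_1$ and $\zeta=\pm1$. Otherwise take $a=\pm e_{j-1}\pm e_j$ and $\zeta=0$. All signs are independent and uniform. In this *path example* the gradients are 2-sparse and $s(i)=2^{-i}$, so every positive exponent in Theorem 4.3 occurs.

For full-matrix AdaGrad, the hierarchy needs no sparsity. Let $\mathcal K_0=\{0\}$, and let $\mathcal K_1$ be the smallest subspace containing $n(\xi)$ almost surely. For $k\ge1$, let $\mathcal K_{k+1}$ be the smallest subspace containing $\mathcal K_k$ and, almost surely, $U(\xi)\mathcal K_k$.

**Theorem 4.7 (Full-matrix AdaGrad).** The exponent $2^{-k}$ has multiplicity $\dim\mathcal K_k-\dim\mathcal K_{k-1}$.

Suppose in addition that $\xi$ is uniform on $q\ge2$ components. For Lebesgue-almost every choice of their gradients and Hessians at $x^*$, subject to $\mathbb En=0$ and $H\succ0$,
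$$\dim\mathcal K_k=\min\Big\{d,\ \sum_{j=1}^k(q-1)^j\Big\}.$$
In particular, for $q=2$ the $k$-th largest eigenvalue of $B_T$ has order $T^{2^{-k}}$ for every $k\le d$, almost surely on $\mathcal E$.

Every such choice of gradients and Hessians occurs in a problem with $\mathbb P(\mathcal E)=1$. Take $x^*=0$ and
$$f(x;\xi)=\sqrt{1+x^\top Hx}+\chi(x)\big(n^\top x+\tfrac12x^\top(A-H)x\big),$$
where $\chi$ is smooth, compactly supported and equal to one near zero. The mean of these functions is convex.

For diagonal AdaGrad, the next result shows that $\mathcal E$ is also a natural event for nonconvex $f$.

**Proposition 4.8 (Attraction).** For diagonal AdaGrad, almost surely, $x_t\to x^*$ whenever $x^*$ is a cluster point of the iterates. For each $\alpha,\delta>0$, we have $\mathbb P(x_t\to x^*)\ge1-\delta$ if $x_1$ is close enough to $x^*$ and $\epsilon$ is large enough.

## 5 Convergence Results in Distribution

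Let $S_k=\{i:s(i)=2^{-k}\}$. The nonempty sets are $S_1,\dots,S_m$ for some $m\le d$.

**Theorem 5.1 (Limit law).** Suppose that $\mathbb P(\mathcal E)>0$. There are centered Gaussian arrays of matrices $Z^k=(Z^{k0},\dots,Z^{k,k-1})$, independent for different $k$, such that, conditionally on $\mathcal E$ and as $T\to\infty$,
$$\Big(\tau^{(1-2^{-k})/2}\,\nabla_{S_k}f(x_\tau)\Big)_{k=1}^m\ \Longrightarrow\ (H_kW^k)_{k=1}^m,$$
where
$$W^0=1,\qquad W^k=\sum_{j<k}Z^{kj}W^j.$$
The Schur complements $H_k$ are defined in Section 6, and the covariances are given in (12).

**Remark 5.2.** When $m=1$, this is the usual Gaussian limit. In the path example $Z^{kj}=0$ for $j<k-1$. The limit in coordinate $k$ is then a nonzero multiple of a product of $k$ independent standard normal variables.

## 6 Proof Sketch of the Main Results

We build a linear process with deterministic step sizes, driven by the same samples as AdaGrad. We then show, one level at a time, that AdaGrad tracks it. Complete proofs are in the appendices. From now on $x^*=0$ and $s_k=2^{-k}$.

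**Constructing the levels.** Start from $R_0=\{1,\dots,d\}$, $F_0(\xi)=n(\xi)\in\mathbb R^{d\times1}$ and $\Sigma_0=1$. For $k=1,2,\dots$, do the following.

1. Set $N_k=\mathbb E[F_{k-1}\Sigma_{k-1}F_{k-1}^\top]$. Within each block, rotate the coordinates in $R_{k-1}$ so that $(N_k)_{il}=0$ for distinct $i,l\in R_{k-1}$ in that block. Algorithm 1 and the earlier stages are equivariant under this rotation.
2. Set $S_k=\{i\in R_{k-1}:(N_k)_{ii}>0\}$ and $R_k=R_{k-1}\setminus S_k$. If $S_k$ is empty, set $m=k-1$, put $s(i)=0$ on $R_m$, and stop. Otherwise, for $i\in S_k$, put
$$s(i)=s_k,\qquad c_i=\sqrt{(N_k)_{ii}/(2s_k)},\qquad\Lambda_k=\operatorname{diag}(\alpha/c_i)_{i\in S_k}.$$
3. Let $J_k\in\mathbb R^{d\times S_k}$ equal $I$ on the rows $S_k$, equal $-H_{R_kR_k}^{-1}H_{R_kS_k}$ on the rows $R_k$, and vanish elsewhere. Set
$$H_k=J_k^\top HJ_k,\quad K_k=\Lambda_kH_k,\quad P_k=H_k^{-1}J_k^\top H,\quad F_k(\xi)=A(\xi)J_k.$$
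4. For $0\le j<k$, set $M_{kj}(\xi)=(P_k)_{\cdot,S_{j+1}}\Lambda_{j+1}(F_j(\xi))_{S_{j+1}}$. Let $\Sigma_k$ solve
$$K_k\Sigma_k+\Sigma_kK_k^\top=Q_k,\qquad Q_k=\sum_{j<k}\mathbb E[M_{kj}\Sigma_jM_{kj}^\top].$$

By construction,
$$(HJ_k)_{R_k}=0,\qquad (HJ_k)_{S_k}=H_k\succ0. \tag{2}$$
Hence $\mathbb EM_{kj}=0$, and $P_k$ is the identity on the columns $S_k$ and zero on the columns $R_k$. In particular, $Q_k\succeq\Lambda_k(N_k)_{S_kS_k}\Lambda_k$.

The matrix $K_k$ is similar to a positive definite matrix, so $\Sigma_k=\int_0^\infty e^{-uK_k}Q_ke^{-uK_k^\top}du$. It follows that
$$K_k\operatorname{ran}\Sigma_k=\operatorname{ran}\Sigma_k\supseteq\operatorname{ran}Q_k\supseteq\Lambda_k\operatorname{ran}(N_k)_{S_kS_k}. \tag{3}$$

**The auxiliary sequence.** Put $z^0_t=w^0_t=1$. For $1\le k\le m$, put $z_1^k=0$ and
$$\Delta z^k_t=-t^{-s_k}K_kz^k_t-t^{-1/2}\nu^k_t,\qquad \nu_t^k=\sum_{j<k}M_{kj}(\xi_t)w^j_t,\qquad w^k_t=t^{(1-s_k)/2}z^k_t. \tag{4}$$
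Let $\omega_t=\sum_{k=0}^m|w^k_t|$.

**Lemma 6.1.** We have $\sup_t\mathbb E\omega_t^2<\infty$, and the following hold almost surely.

(a) $\omega_t=\tilde O(1)$.

(b) $(F_j(\xi_t)z_t^j)_i=0$ for all $t$, all $0\le j\le m$ and all $i\in R_{j+1}$.

(c) $\sum_{t\le T}w^k_t(w_t^j)^\top=\delta_{jk}T\Sigma_k+\tilde O(T^{1-s_k/2})$ for $0\le j\le k\le m$.

For $i\in S_j$, the predicted gradient is $\bar g_{t,i}=(F_{j-1}(\xi_t)z_t^{j-1})_i$. Our induction hypothesis is that, almost surely on $\mathcal E$,
$$\|g_{\cdot,i}-\bar g_{\cdot,i}\|_T=\tilde O(T^{s_j/2})\quad(i\in S_j,\ j\le k),\qquad \|g_{\cdot,i}\|_T=\tilde O(T^{s_k/2})\quad(i\in R_k). \tag{$I_k$}$$
The next two lemmas hold almost surely on $\mathcal E$. The first identifies the preconditioner on the levels already found.

**Lemma 6.2.** Assume $(I_k)$. For $i\in S_j$ and $l\in S_{j'}$ with $j'\le j\le k$,
$$(B_T^2)_{il}=\delta_{il}c_i^2T^{2s_j}+\tilde O(T^{s_{j'}+s_j/2}), \tag{5}$$
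$$B_Te_i=c_iT^{s_j}e_i+\tilde O(T^{s_j/2}). \tag{6}$$

The second is the key estimate. It bounds the *squared* tracking error by the *first* power of the remaining cumulative gradients.

**Lemma 6.3.** Assume $(I_k)$. Let $\bar x_t=\sum_{j=1}^kJ_jz_t^j$ and $\beta_T=1+\sum_{i\in R_k}\|g_{\cdot,i}\|_T$. Then
$$\|x-\bar x\|_T^2=\tilde O(\beta_T).$$

Each application of Lemma 6.3 halves the exponent of the unexplained part of the gradient. After the last level it gives $\beta_T=\tilde O(\sqrt{\beta_T})$, so the remainder is polylogarithmic.

## 7 Conclusion

At a nondegenerate minimum, the growth exponents of AdaGrad are zero or powers of $1/2$. They can be read off from the sample gradients and Hessians at that point, and they determine the convergence rate in each direction.

These results are asymptotic for a fixed problem, and deep levels become visible only at very long horizons. For nonconvex objectives they hold on the event of convergence, and we have proved local attraction only for the diagonal method. Degenerate minima, horizon-dependent step sizes and AMSGrad are not covered.

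## Appendix A Proof of the Main Theory

Except in A.4, estimates involving the AdaGrad trajectory hold almost surely on $\mathcal E$.

Taylor's theorem near zero, together with boundedness of the gradients elsewhere, gives a constant $\rho>0$ such that
$$|\nabla f(x;\xi)-n(\xi)-A(\xi)x|\le\rho\min\{|x|,|x|^2\}\quad\text{for all }x. \tag{7}$$
For any $x'$, either $|x|\le2|x-x'|$ or $|x|\le2|x'|$. So the minimum in (7) is at most $2|x-x'|+4|x'|^2$. Lemma 6.1(a) gives $\bar x_t=\tilde O(t^{-1/4})$. Hence, for each $0\le k\le m$,
$$g_t=\sum_{j=0}^kF_j(\xi_t)z^j_t+O(|x_t-\bar x_t|)+\tilde O(t^{-1/2}), \tag{8}$$
$$\nabla f(x_t)=H\bar x_t+O(|x_t-\bar x_t|)+\tilde O(t^{-1/2}). \tag{9}$$

### A.1 Proof of Theorem 4.3

**Cumulative gradients.** Bounded gradients give $(I_0)$. Assume $(I_k)$. By (8), Lemma 6.1(b) and Lemma 6.3,
$$\|g_{\cdot,i}-(F_kz^k)_i\|_T=\tilde O(\sqrt{\beta_T})\qquad(i\in R_k). \tag{10}$$
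The subtracted term equals $\bar g_{\cdot,i}$ on $S_{k+1}$ and vanishes on $R_{k+1}$. Also, $(I_k)$ gives $\beta_T=\tilde O(T^{s_{k+1}})$. So (10) proves $(I_{k+1})$ when $k<m$.

When $k=m$, we have $R_{m+1}=R_m$. Summing (10) over $R_m$ gives $\beta_T=\tilde O(\sqrt{\beta_T})$, so $\beta_T=\tilde O(1)$. Together with (5), this proves both claims about $\|g_{1:T,i}\|_2$.

**Partial derivatives.** At level $m$, Lemma 6.3 now gives $\|x-\bar x\|_T=\tilde O(1)$. By (2), (9) and Lemma 6.1(a),
$$\|\nabla_{R_m}f(x_\cdot)\|_T=\tilde O(1),\qquad\|\nabla_{S_k}f(x_\cdot)-H_kz^k\|_T=\tilde O(T^{s_k/4}). \tag{11}$$
Summation by parts in Lemma 6.1(c) gives
$$\sum_{t\le T}z_t^k(z_t^k)^\top=s_k^{-1}T^{s_k}\Sigma_k+\tilde O(T^{s_k/2}).$$
The stated rate follows with $\kappa_i=(H_k\Sigma_kH_k)_{ii}/s_k$. By (3),
$$H_k\operatorname{ran}\Sigma_k=\Lambda_k^{-1}\operatorname{ran}\Sigma_k\supseteq\operatorname{ran}(N_k)_{S_kS_k}.$$
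Since $(N_k)_{ii}>0$, this space contains a vector with nonzero $i$-th entry. Thus $\kappa_i>0$.

**Eigenvalues.** By (5), uniformly over $v$ supported outside $R_m$,
$$|B_Tv|^2=(1+o(1))\sum_ic_i^2T^{2s(i)}v_i^2.$$
For $i\in R_m$, we have $|B_Te_i|^2=\epsilon+\|g_{\cdot,i}\|_T^2=\tilde O(1)$. Order the coordinates by eventual size, largest first. The Courant–Fischer formulas, applied to the spans of $e_1,\dots,e_i$ and of $e_i,\dots,e_d$, give claim 3.

**Dependence on parameters.** The construction does not involve $\epsilon$ or $x_1$. The matrix $\Lambda_k(N_k)_{S_kS_k}\Lambda_k$ is $2s_k\alpha^2$ times the correlation matrix of $(N_k)_{S_kS_k}$. By induction, changing $\alpha$ scales all summands of $Q_k$ by the same factor, and multiplies each of $N_k,\Lambda_k,\Sigma_k$ by a positive scalar. The sets $S_k$ are therefore unchanged. ∎

### A.2 Proof of Theorem 4.5 and Corollary 4.6

By definition, $S_1=L_1$. If $i\in S_{k+1}$, then row $i$ of $F_k=UHJ_k$ is not almost surely zero. By (2), there is an edge into $i$ from $S_1\cup\dots\cup S_k$. Induction gives $\operatorname{dist}(i)\le k$, which is the stated inequality.

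Under the independence condition, we show inductively that $S_k=L_k$ and $\Sigma_k\succ0$. For $k=1$, this follows from $(N_1)_{L_1L_1}\succ0$ and (3). Suppose it holds through level $k$. A coordinate $i\in R_k$ has no incoming edge from $L_1\cup\dots\cup L_{k-1}$, so row $i$ of $F_k$ equals $U_{i,L_k}H_k$. Therefore, for $v$ supported on $R_k$,
$$v^\top N_{k+1}v=\mathbb E\Big|\sum_iv_iU_{i,L_k}H_k\Sigma_k^{1/2}\Big|^2.$$
This gives $S_{k+1}=L_{k+1}$ and $(N_{k+1})_{L_{k+1}L_{k+1}}\succ0$. Equation (3) completes the induction.

In the corollary, $f$ is convex, $n=-a\tanh\zeta$ and $A=aa^\top\operatorname{sech}^2\zeta$. Sign symmetry gives $\mathbb En=0$ and makes $H$ diagonal and positive definite. This identifies the noisy coordinates and the edges. In each family of Theorem 4.5, the members are nonzero, and flipping $a_i$ negates member $i$ while fixing the others. The members are thus orthogonal in $L^2$, hence linearly independent. ∎

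### A.3 Proof of Theorem 4.7

Let $\mathcal S_k=\operatorname{span}\{e_i:i\notin R_k\}$. With one block, $(N_k)_{R_{k-1}R_{k-1}}$ is diagonal, and its range is spanned by the coordinates in $S_k$. Hence $\mathcal S_1=\mathcal K_1$, and (3) gives $\Sigma_k\succ0$.

It follows that $\mathcal S_{k+1}$ is the smallest subspace containing $\mathcal S_k$ and, almost surely, $\operatorname{ran}(UHJ_k)$. By (2), $\mathcal S_k=\mathcal S_{k-1}+\operatorname{ran}(HJ_k)$. Since $U\mathcal K_{k-1}\subseteq\mathcal K_k$ almost surely, induction gives $\mathcal S_k=\mathcal K_k$.

For a finite sum, write $n^a,A^a,U^a$ for the data of component $a$. We have $\sum_an^a=0$ and $\sum_aU^a=qI$. So $\mathcal K_k$ is spanned by the vectors $U^{a_1}\cdots U^{a_{j-1}}n^{a_j}$, indexed by words of length $1\le j\le k$ in the letters $1,\dots,q-1$.

List the words by increasing length and keep the first $d$. It suffices to show that the determinant of their vectors is nonzero almost everywhere. This determinant is a rational function of the data, so one nonzero value is enough.

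Label the basis vectors by these $d$ words. For $a<q$, let $n^a=e_a$ if the word $a$ was kept, and $n^a=0$ otherwise. Let $A^a$ be the symmetric adjacency matrix of the edges $\{v,av\}$ between kept words. Choose $n^q$ and $A^q$ so that $\mathbb En=0$ and $H=I$. The vector of a word $v$ is then $e_v$ plus a combination of basis vectors of shorter words. The determinant equals one. ∎

### A.4 Proof of Proposition 4.8

We need a stability bound that is uniform over arbitrarily unequal coordinate step sizes. It is in the spirit of the boundedness theorem for successive projections of Aharoni et al. (1984). Write $|y|_H^2=y^\top Hy$.

**Lemma A.1.** There is a constant $C_H$ with the following property. Suppose that $\Delta y_t=-D_t(Hy_{t+1}+r_t)$ for $t_0\le t<t_1$, where $D_t$ is positive diagonal and $|r_t|\le\theta$. Then
$$|y_t|_H^2\le|y_{t_0}|_H^2+C_H\theta^2\qquad(t_0\le t\le t_1).$$
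If $t_1=\infty$, $\theta>0$ and $\sum_t\min_i(D_t)_{ii}=\infty$, then $|y_t|_H^2\le C_H\theta^2$ for all large $t$.

Let $\lambda=\min\{1,\sqrt\epsilon\}$. Filter the noise by setting
$$u_1=0,\qquad\Delta u_t=-B_{t-1}^{-1}\big(\lambda u_t+\alpha(g_t-\nabla f(x_t))\big).$$
Fix $i$, and write $b_t=(B_t)_{ii}$ and $\sigma_t^2=\mathbb E_tg_{t,i}^2\le G_\infty^2$. For centered $X$, we have $\mathbb E(v+X)^4\le v^4+8v^2\mathbb EX^2+3\mathbb EX^4$. Young's inequality then gives
$$\mathbb E_tu_{t+1,i}^4\le\Big(1-\frac{\lambda}{2b_{t-1}}\Big)u_{t,i}^4+\frac{44\alpha^4G_\infty^2\sigma_t^2}{\lambda b_{t-1}^3}.$$
Moreover,
$$\mathbb E\sum_t\frac{\sigma_t^2}{b_{t-1}^3}=\mathbb E\sum_t\frac{b_t^2-b_{t-1}^2}{b_{t-1}^3}\le\frac{2(1+G_\infty^2/\epsilon)^{3/2}}{\sqrt\epsilon}.$$
By the almost-supermartingale theorem (Robbins & Siegmund, 1971), $u_{t,i}^4$ converges and $\sum_tu_{t,i}^4/b_{t-1}<\infty$ almost surely. Since $b_t=O(\sqrt t)$, we get $u_t\to0$. Also $\Delta x_t\to0$, because in each coordinate either $b_t\to\infty$ or $g_{t,i}\to0$. Hence
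$$\delta_t:=|u_t|+|u_t|^2+|u_{t+1}|+|\Delta x_t|\to0\quad\text{almost surely}.$$
Optional stopping in the same inequality, together with $|\Delta x_t|\le\alpha G_\infty\sqrt{d/\epsilon}$, shows that $\sup_t\delta_t\to0$ in probability as $\epsilon\to\infty$.

The sequence $y_t=x_t-u_t$ satisfies the recursion of Lemma A.1 with $D_t=\alpha B_{t-1}^{-1}$ and
$$r_t=\nabla f(x_t)-Hy_{t+1}-(I-B_{t-1}B_t^{-1})g_t-\lambda u_t/\alpha.$$
By (7), $|r_t|\le C_1(|y_t|_H^2+\delta_t)$, with $C_1$ independent of $\epsilon$.

Put $\varrho=1/(8C_HC_1^2)$. Suppose that $|y_{t_0}|_H^2\le\varrho/2$ and $\delta_t\le\varrho$ for all $t\ge t_0$. Induction with $\theta=2C_1\varrho$ gives $|y_t|_H^2\le\varrho$ for all $t\ge t_0$. The second part of the lemma then shows that $\ell=\limsup|y_t|_H^2$ satisfies
$$\ell\le C_HC_1^2\ell^2\le\ell/8.$$
Thus $x_t\to0$. Such a $t_0$ exists almost surely when $0$ is a cluster point. For small $|x_1|$ and large $\epsilon$, the choice $t_0=1$ works with probability at least $1-\delta$. ∎

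### A.5 Proof of Theorem 5.1

By (11),
$$\frac1T\sum_{t\le T}t^{1-s_k}|\nabla_{S_k}f(x_t)-H_kz_t^k|^2\to0.$$
It therefore suffices to prove $(w_t^k)_k\Rightarrow(W^k)_k$ conditionally on $\mathcal E$. We use the representation $w_t^k=\sum_{r<t}\Theta^k_{t,r}\nu_r^k$ and the bound (14) from B.1.

Let $l_k=\lfloor t^{3s_k/2}\rfloor$, and consider the disjoint windows $\mathcal I_k=[t-l_k,t-l_{k+1})$. By (14), $\sum_{r\notin\mathcal I_k}|\Theta_{t,r}^k|^2\to0$.

For $1\le j<k$, the increment $\Delta w_r^j$ is a predictable term $O(\omega_rr^{-s_j})$ plus a martingale difference $O(\omega_rr^{-s_j/2})$. Since $l_kt^{-s_j}\to0$,
$$\max_{t-l_k\le r\le t}\mathbb E|w^j_r-w^j_{t-l_k}|^2\to0.$$
By orthogonality of martingale differences, we may restrict the representation to $\mathcal I_k$ and replace $w_r^j$ by $w^j_{t-l_k}$, at a vanishing $L^2$ cost. Replacing $w^j_{t-l_k}$ by $w_t^j$ afterwards gives
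$$w_t^k=\sum_{j<k}Z_t^{kj}w_t^j+o_{\mathbb P}(1),\qquad Z_t^{kj}=\sum_{r\in\mathcal I_k}\Theta^k_{t,r}M_{kj}(\xi_r).$$

The arrays $Z_t^k$ are independent for different $k$. Each is a sum of independent centered terms of size $O(t^{-s_k/2})$. When $(t-r)t^{-s_k}\to u$, we have $t^{s_k/2}\Theta_{t,r}^k\to-e^{-uK_k}$. By (14), the covariance is a dominated Riemann sum converging to
$$\operatorname{Cov}(Z^k)=\int_0^\infty\operatorname{Cov}\Big(\big(e^{-uK_k}M_{kj}(\xi)\big)_{j<k}\Big)\,du. \tag{12}$$
Lindeberg's theorem gives $(Z_t^k)_k\Rightarrow(Z^k)_k$.

These arrays use only samples from time $t-l_1\to\infty$ onward. Approximating $\mathcal E$ by an event determined by finitely many samples shows that conditioning on $\mathcal E$ does not change the limit. The recursion for $w_t^k$ and the continuous mapping theorem finish the proof. ∎

## Appendix B Proof of Technical Lemmas

We use the following form of the martingale strong law. If $\mathbb E_t\mu_t=0$ and $|\mu_t|\le\lambda_t$ with $\lambda_t$ predictable, then almost surely
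$$\sum_{t\le T}\mu_t=O\big((1+\|\lambda\|_T)\log(2+\|\lambda\|_T)\big). \tag{13}$$
Indeed, dividing $\mu_t$ by $(1+\|\lambda\|_t)\log(2+\|\lambda\|_t)$ gives the increments of an $L^2$-bounded martingale, and summation by parts yields (13). We always apply (13) on the whole probability space before restricting to $\mathcal E$.

### B.1 Proof of Lemma 6.1

**(a)** Solving (4) gives $w_t^k=\sum_{r<t}\Theta^k_{t,r}\nu^k_r$, where
$$\Theta^k_{t,r}=-t^{(1-s_k)/2}r^{-1/2}\prod_{u=r+1}^{t-1}(I-u^{-s_k}K_k).$$
Since $K_k$ is diagonalizable with positive eigenvalues,
$$|\Theta_{t,r}^k|^2\le Ct^{1-s_k}r^{-1}e^{-c(t-r)t^{-s_k}},\qquad\sum_{r<t}|\Theta^k_{t,r}|^2\le C. \tag{14}$$
The second bound follows by splitting the sum at $t/2$. Orthogonality and induction on $k$ give $\sup_t\mathbb E|w_t^k|^2<\infty$.

Suppose that $\sum_{j<k}|w_r^j|=O(\log^p(r+2))$ almost surely. For an integer $a$, multiply $\nu_r^k$ by the predictable indicator that this sum is at most $a\log^p(r+2)$. Azuma's inequality, (14) and Borel–Cantelli bound the truncated version of $w_t^k$ by $O(\log^{p+1/2}(t+2))$. Almost surely, some $a$ truncates nothing. This proves (a).

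**(b)** If $v\in\ker Q_k$, then $v^\top M_{kj}(\xi)\Sigma_j^{1/2}=0$ almost surely for every $j<k$. Hence $M_{kj}(\xi)$ maps $\operatorname{ran}\Sigma_j$ into $\operatorname{ran}Q_k$. By (3), (4) and induction, $z_t^k\in\operatorname{ran}\Sigma_k$ for all $k$ and $t$.

For $i\in R_{j+1}$, the equality $(N_{j+1})_{ii}=0$ says that row $i$ of $F_j(\xi)$ almost surely annihilates $\operatorname{ran}\Sigma_j$. This proves (b).

**(c)** We induct on $k$; the case $k=0$ is trivial. Set $K_0=0$, $\nu^0=0$ and $X_t=w_t^k(w_t^j)^\top$. Expanding with (4) gives
$$t^{1+(s_k-s_j)/2}\Delta\big(z_t^k(z_t^j)^\top\big)=-K_kX_t-t^{s_k-s_j}X_tK_j^\top+t^{(s_k-s_j)/2}\nu_t^k(\nu_t^j)^\top+\mu_t+\tilde O(t^{-s_j}),$$
where $\mathbb E_t\mu_t=0$ and $|\mu_t|\le C\omega_t^2t^{s_k/2}$.

Sum over $t\le T$. By summation by parts and (a), the left side is $\tilde O(T^{s_k})$. By (13), the martingale is $\tilde O(T^{(1+s_k)/2})$. Since $s_k\le1/2$, both of these and the sum of the last terms are $\tilde O(T^{1-s_k/2})$.

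If $j<k$, then $s_j-s_k\ge s_k$, so the second and third terms on the right obey the same bound. Invertibility of $K_k$ proves the claim.

If $j=k$, the induction hypothesis and (13) give $\sum_t\nu_t^k(\nu_t^k)^\top=TQ_k+\tilde O(T^{1-s_k})$. The claim follows by inverting the map $X\mapsto K_kX+XK_k^\top$. ∎

### B.2 Proof of Lemma 6.2

We have $\bar g_{t,i}=t^{s_j-1/2}(F_{j-1}(\xi_t)w_t^{j-1})_i$. Lemma 6.1(c) and (13) give
$$\sum_{t\le T}(F_{j-1}w_t^{j-1})_i(F_{j'-1}w_t^{j'-1})_l=\delta_{jj'}T(N_j)_{il}+\tilde O(T^{1-s_j}).$$
After summation by parts,
$$\sum_{t\le T}\bar g_{t,i}\bar g_{t,l}=\delta_{jj'}\frac{(N_j)_{il}}{2s_j}T^{2s_j}+\tilde O(T^{s_{j'}}).$$
By $(I_k)$ and Cauchy–Schwarz, replacing $\bar g$ by $g$ costs $\tilde O(T^{s_{j'}+s_j/2})$. Within a block, the chosen rotation makes $(N_j)_{il}$ vanish for distinct $i,l\in S_j$. Across blocks, $(B_T^2)_{il}=0$. This proves (5).

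For (6), put
$$\Gamma=B_T^2,\qquad a=c_iT^{s_j},\qquad D=\operatorname{diag}\big(\sqrt{\Gamma_{ll}+a^2}\big)_l.$$
For $l\in R_j$, equation (5) and $(I_k)$ give $\Gamma_{ll}=\tilde O(a)$. Use (5) for entries with both indices outside $R_j$, and $|\Gamma_{ll'}|\le\sqrt{\Gamma_{ll}\Gamma_{l'l'}}$ for the others. This gives
$$D^{-1}(\Gamma+a^2I)D^{-1}\to I,\qquad D^{-1}(\Gamma-a^2I)e_i=\tilde O(\sqrt a).$$
For large $T$, we thus have $(B_T+aI)^{-2}\preceq(\Gamma+a^2I)^{-1}\preceq2D^{-2}$. Consequently,
$$|(B_T-aI)e_i|=|(B_T+aI)^{-1}(\Gamma-a^2I)e_i|=\tilde O(\sqrt a).\qquad∎$$

### B.3 Proof of Lemma 6.3

**Preliminary bounds.** Operator monotonicity of the square root gives $B_t\succeq B_{t-1}$. The standard trace and log-determinant inequalities read
$$\operatorname{tr}(B_t-B_{t-1})\le\operatorname{tr}\big(B_t^{-1}(B_t^2-B_{t-1}^2)\big)=g_t^\top B_t^{-1}g_t,$$
$$|\Delta x_t|^2/\alpha^2=\operatorname{tr}(I-B_t^{-2}B_{t-1}^2)\le\log\det B_t^2-\log\det B_{t-1}^2.$$
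Therefore
$$|B_t-B_{t-1}|\le C|\Delta x_t|,\qquad\|\Delta x\|_T^2=O(\log T). \tag{15}$$

We also have, for some random $c>0$ and all large $t$,
$$|x_t|=O(\log t),\qquad x_t^\top\nabla f(x_t)\ge c|x_t|^2/\log t. \tag{16}$$
This is immediate if $x_t\to0$. For convex $f$, put $a_t=\nabla f(x_t)^\top B_{t-1}^{-1}\nabla f(x_t)$. Use smoothness and replace $B_t^{-1}$ by $B_{t-1}^{-1}$ at a telescoping cost, as in Zhou et al. (2024). This gives
$$f(x_{t+1})\le f(x_t)-\alpha a_t+\mu_t+C\operatorname{tr}(B_{t-1}^{-1}-B_t^{-1})+\tfrac L2|\Delta x_t|^2,$$
where $\mathbb E_t\mu_t=0$ and $|\mu_t|\le C\sqrt{a_t}$. By (13) and (15), $f(x_t)=O(\log t)$. Convexity and $H\succ0$ give
$$x^\top\nabla f(x)\ge f(x)-f(0)\ge c\min\{|x|,|x|^2\},$$
which proves (16).

**Correcting the auxiliary sequence.** Define $p_t$ to be zero on $R_k$ and, for $j\le k$,
$$(p_t)_{S_j}=\sum_{l=j+1}^kt^{s_l-s_j}\Lambda_j(HJ_l)_{S_j}K_l^{-1}z^l_t.$$
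Since $s_l\le s_j/2$, we have $p_t=\tilde O(t^{-1/2})$. Put $\tilde x_t=\bar x_t+p_t$ and $y_t=x_t-\tilde x_t$. It suffices to prove $\|y\|_T^2=\tilde O(\beta_T)$. Note that $\tilde x_t=\tilde O(t^{-1/4})$ and $y_t=\tilde O(1)$.

We first compute the noise in $\bar x_t$. By triangularity, every vector $v$ has the form $\sum_{l\le j}J_la_l+v'$, with $v'$ supported on $R_j$. Equation (2) gives $P_lJ_{l'}=\delta_{ll'}I$ and $P_lv'=0$, so $a_l=P_lv$. Take $v$ with $v_{S_l}=\Lambda_l(F_{l-1}w_t^{l-1})_{S_l}$ for each $l$. Then $P_lv=\nu_t^l$, and
$$t^{-1/2}\sum_{l\le j}(J_l\nu_t^l)_{S_j}=t^{-s_j}\Lambda_j(\bar g_t)_{S_j}.$$

In the following bounds involving $\omega_t$, the constants are deterministic. For $l<j$, the drift of $z^l$ is $O(\omega_tt^{-s_l/2-1/2})=O(\omega_tt^{-s_j-1/2})$. Hence (4) gives
$$(\Delta\bar x_t)_{S_j}=-t^{-s_j}\Lambda_j\big[(\bar g_t)_{S_j}+H_jz_t^j+O(\omega_tt^{-1/2})\big],$$
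$$(\Delta p_t)_{S_j}=-t^{-s_j}\Lambda_j\Big[\sum_{l=j+1}^k(HJ_l)_{S_j}\big(z_t^l+t^{s_l-1/2}K_l^{-1}\nu_t^l\big)+O(\omega_tt^{-1/2})\Big].$$
Adding these and using (2), we obtain, for $i\in S_j$,
$$\Delta\tilde x_{t,i}=-\frac{\alpha\gamma_{t,i}}{c_it^{s_j}},\qquad\gamma_{t,i}=\bar g_{t,i}+(H\bar x_t)_i+\eta_{t,i}+O(\omega_tt^{-1/2}). \tag{17}$$
Here $\mathbb E_t\bar g_{t,i}=\mathbb E_t\eta_{t,i}=0$, and both $(H\bar x_t)_i$ and $\eta_{t,i}$ are $O(\omega_tt^{(s_j-1)/2})$.

For $i\in R_k$, equations (2) and (4) give
$$(H\bar x_t)_i=0,\qquad\mathbb E_t\Delta\tilde x_{t,i}=O(\omega_tt^{-(1+s_k)/2}). \tag{18}$$
In all coordinates, $\Delta\tilde x_t=O(\omega_tt^{-1/2})$.

**The energy identity.** Let $h_t=g_t+\alpha^{-1}B_{t-1}\Delta\tilde x_t$. Since $|B_{t-1}|=O(\sqrt t)$, we have $|h_t|\le C\omega_t$. With $V_t=y_t^\top B_{t-1}y_t$,
$$\Delta V_t=\underbrace{y_t^\top(B_t-B_{t-1})(y_t-2\Delta\tilde x_t)}_{E_{1,t}}-2\alpha\underbrace{y_t^\top h_t}_{E_{2,t}}+\underbrace{\Delta y_t^\top B_t\Delta y_t}_{E_{3,t}}. \tag{19}$$

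**Bounding term $E_1$.** By (15), $|E_{1,t}|\le\tilde O(1)|y_t||\Delta x_t|$. Cauchy–Schwarz gives
$$\sum_{t\le T}|E_{1,t}|\le\tilde O(1)\|y\|_T.$$

**Bounding term $E_2$.** For $i\in S_j$ with $j\le k$, equations (6) and (17) give
$$B_{t-1}e_i\,\mathbb E_t\Delta\tilde x_{t,i}=-\alpha(H\bar x_t)_ie_i+\tilde O(t^{-1/2}).$$
The same holds for $i\in R_k$ by (18), because $(I_k)$ gives $|B_{t-1}e_i|=\tilde O(t^{s_k/2})$. Thus
$$\mathbb E_th_t=\nabla f(x_t)-H\bar x_t+\tilde O(t^{-1/2}).$$

Let $r_0=\lambda_{\min}(H)/(4\rho)$. If $|x_t|\le r_0$, then $|x_t|^2\le2r_0|y_t|+4|\tilde x_t|^2$. So (7) gives
$$|\mathbb E_th_t-Hy_t|\le\tfrac12\lambda_{\min}(H)|y_t|+\tilde O(t^{-1/2}).$$
If $|x_t|>r_0$, then $y_t^\top\mathbb E_th_t=x_t^\top\nabla f(x_t)+\tilde O(t^{-1/4})$. For large $t$, we also have $|y_t|\le2|x_t|$, and (16) dominates the error term. In both cases, for some $c>0$ and all large $t$,
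$$y_t^\top\mathbb E_th_t\ge\frac{c|y_t|^2}{\log t}-\tilde O(t^{-1/2})|y_t|. \tag{20}$$

The last terms in (20) sum to at most $\tilde O(1)\|y\|_T$. The martingale differences $y_t^\top(h_t-\mathbb E_th_t)$ have the predictable bound $C\omega_t|y_t|$. By (13), their sum is $\tilde O(1+\|y\|_T)$.

**Bounding term $E_3$.** Since $B_t\succeq0$,
$$E_{3,t}\le d\sum_i(B_t)_{ii}(\Delta y_{t,i})^2.$$
For $i\in R_k$ and $t\le T$, we have $(B_t)_{ii}\le|B_te_i|\le C\beta_T$. Also $\|\Delta y\|_T=\tilde O(1)$. These coordinates therefore contribute $\tilde O(\beta_T)$ in total.

For $i\in S_j$ with $j\le k$, take the inner product of $B_t\Delta x_t=-\alpha g_t$ with $e_i$. Equations (6) and (17) give
$$c_it^{s_j}\Delta y_{t,i}=-\alpha(g_{t,i}-\gamma_{t,i})+\tilde O(t^{s_j/2})|\Delta x_t|.$$
In coordinate $i$ of (8), the terms below index $j-1$ vanish by Lemma 6.1(b). Term $j-1$ is $\bar g_{t,i}$, and the later terms are $\tilde O(t^{(s_j-1)/2})$. Hence $g_{t,i}-\gamma_{t,i}=O(|y_t|)+\tilde O(t^{(s_j-1)/2})$, and
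$$(B_t)_{ii}(\Delta y_{t,i})^2\le\tilde O(t^{-s_j})|y_t|^2+\tilde O(t^{-1})+\tilde O(1)|\Delta x_t|^2.$$
For large $t$, the first term is absorbed by the quadratic term in (20). The other two sum to $\tilde O(1)$.

Finally, sum (19) and use $V_{T+1}\ge0$. The finitely many early terms contribute a finite constant, so
$$\frac{\|y\|_T^2}{\log(T+2)}\le\tilde O(1)\big(\|y\|_T+\beta_T\big).$$
Since $\beta_T\ge1$, this gives $\|y\|_T^2=\tilde O(\beta_T)$. ∎

### B.4 Proof of Lemma A.1

By scaling, take $\theta=1$. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $H$. Define
$$a_0=0,\qquad a_{j+1}=a_j+\frac{(2+\sqrt{\lambda_+a_j})^2}{\lambda_-}.$$
For $S\subseteq\{1,\dots,d\}$, let $q_S(y)$ be the minimum of $|y-v|_H^2$ over $v$ supported on $S$. This is a convex quadratic function of $y$. Put
$$\Psi(y)=\max_S\{q_S(y)+a_{|S|}\}.$$
Then $|y|_H^2\le\Psi(y)\le|y|_H^2+a_d$.

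Take a maximizing set $S$ at $y=y_{t+1}$, with corresponding minimizer $v$. Put $p=H(y-v)$, so that $p_S=0$ and $\nabla q_S(y)=2p$.

Comparing $S$ with the empty set gives $|v|_H^2\le a_{|S|}$. Hence $|Hy-p|\le\sqrt{\lambda_+a_{|S|}}$. For $i\notin S$, comparing $S$ with $S\cup\{i\}$ gives
$$a_{|S|+1}-a_{|S|}\le q_S(y)-q_{S\cup\{i\}}(y)\le p_i^2/\lambda_-.$$
So $|p_i|\ge2+\sqrt{\lambda_+a_{|S|}}$, which implies $p_i(Hy+r_t)_i\ge2$. Convexity of $q_S$ now yields
$$\Psi(y_t)-\Psi(y_{t+1})\ge2p^\top D_t(Hy+r_t)\ge4\sum_{i\notin S}(D_t)_{ii}.$$

Thus $\Psi(y_t)$ is nonincreasing, which proves the first claim with $C_H=a_d$. If $\sum_t\min_i(D_t)_{ii}=\infty$, then at some time the maximizing set contains every coordinate. At that time $\Psi=a_d$, and afterwards $\Psi\le a_d$. ∎
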